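# UNIQUENESS OF THE EXTREMAL IN THE MINIMUM ACCELERATION PROBLEM WITH FREE INTERMEDIATE TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point has to visit given positions in \(\mathbb R^d\) in a given order, at free moments of time, with the least integral of squared acceleration. Each end velocity is free or zero, or the two are equal. We assume only that consecutive positions differ and that uniform motion is not admissible. We prove that this nonconvex problem has exactly one extremal, which is its nondegenerate global minimum. This settles the uniqueness problem for best parametric interpolation by cubic spline curves in every dimension. If the acceleration is replaced by any higher derivative, uniqueness fails for some planar data with free ends.

## 1. Introduction

Let \(a_0,\dots,a_\nu\) be points of \(\mathbb R^d\), where \(d\ge1\), \(\nu\ge2\), and let \(T>0\). We study the following problem \(W\):

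\[
\begin{aligned}
&\dot x=v,\qquad \dot v=u,\\
&x(t_k)=a_k,\qquad k=0,\dots,\nu,\\
&0=t_0<t_1<\dots<t_\nu=T,\\
&J=\frac12\int_0^T|u|^2\,dt\to\min .
\end{aligned}
\]

Here \(u\in L_2\), and the moments \(t_1,\dots,t_{\nu-1}\) are chosen together with the control. The end conditions are of one of two kinds. Either the velocity at each end, independently of the other end, is free or equal to zero, or else \(v(0)=v(T)\) (the *periodic case*). We write \(\Delta_k=[t_{k-1},t_k]\) and \(h_k=t_k-t_{k-1}\).

Two assumptions are in force throughout:

A1) \(a_k\ne a_{k-1}\) for \(k=1,\dots,\nu\);

A2) no admissible process has \(u\equiv0\).

Given A1, assumption A2 is automatic if one end velocity is zero or if \(a_\nu=a_0\). Otherwise it excludes only points that follow one another along a straight line.

**Definition 1.1.** An admissible process is an *extremal* if

a) \(u\) is continuous on \([0,T]\) and affine on every \(\Delta_k\);

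b) \(u\) vanishes at each end where the velocity is free, and \(u(0)=u(T)\) in the periodic case;

c) the function \(H=\frac12|u|^2-(\dot u,v)\), which by a) is constant on every \(\Delta_k\), has the same value on all these intervals.

Problem \(W\) is a problem with intermediate constraints of the type studied by Dmitruk and Kaganovich [1]. Definition 1.1 is their Euler–Lagrange equation, with \(\psi_v=u\), \(\psi_x=-\dot u\), \(\psi_t=-H\). Their quadratic conditions test a given extremal for a local minimum. They do not say whether the test will be passed, or whether a better extremal exists elsewhere. These are real questions here, since the optimal cost is in general not convex in the moments \(t_k\).

We shall prove that, under A1 and A2, *every* extremal of problem \(W\) satisfies the sufficient quadratic condition. It follows that there is only one extremal, and that it is the global solution (Theorem 5.2). With free ends, \(W\) is the problem of best parametric interpolation by cubic curves [10, 3]. For \(d\ge2\), uniqueness of its solution was, to our knowledge, established only under restrictions on the points [8]. Earlier work is discussed in Section 5.

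The proof has two main steps. First, the end conditions force a bound on the rate of change of the speed along any extremal (Section 2). Second, we attach an explicit quadratic form to each intermediate point, add it on one side of the point and subtract it on the other (Section 3). The bound on the speed then makes the contribution of each separate arc nonnegative (Section 4). Section 6 shows that uniqueness fails in the plane for every order higher than two.

## 2. First order conditions in problem \(W\)

Fix positive durations \(h=(h_1,\dots,h_\nu)\), for the moment with an arbitrary sum. Fix also velocities \(p_k=v(t_k)\), \(k=0,\dots,\nu\), in the linear subspace defined by the end conditions. Put \(m_k=(a_k-a_{k-1})/h_k\).

The unique best motion with these data is the cubic Hermite interpolant on each \(\Delta_k\). For this motion,

\[
\int_{\Delta_k}u\,dt=p_k-p_{k-1},\qquad 
\dot u=\frac{12}{h_k^2}\Big(\frac{p_{k-1}+p_k}2-m_k\Big)\quad\text{on }\Delta_k, \tag{1}
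\]

and the cost is

\[
F(p,h)=\sum_{k=1}^\nu\Big(\frac{|p_k-p_{k-1}|^2}{2h_k}+\frac6{h_k}\Big|m_k-\frac{p_{k-1}+p_k}2\Big|^2\Big). \tag{2}
\]

This is a quadratic function of \(p\) with a positive definite Hessian. Hence its minimizer is unique, and both the minimizer and the *reduced cost*

\[
E(h)=\min_pF(p,h)
\]

are rational functions without poles for \(h>0\). Problem \(W\) amounts to minimizing \(E\) on the open simplex \(\Sigma=\{h>0:\ \sum h_k=T\}\).

**Lemma 2.1.** *The extremals correspond one-to-one to the critical points of \(E|_\Sigma\). Along each extremal \(H=3J/T>0\). All the sets \(\{h\in\Sigma: E(h)\le C\}\) are compact.*

**Proof.** Let \(H_k\) be the value of \(H\) on \(\Delta_k\). By (1), the derivatives of the \(k\)-th term of (2) with respect to \(p_{k-1}\), \(p_k\), \(h_k\) are \(-u(t_{k-1}+0)\), \(u(t_k-0)\), \(-H_k\). So stationarity in \(p\) is equivalent to conditions a) and b). Then \(\partial E/\partial h_k=-H_k\), and stationarity on \(\Sigma\) is equivalent to c).

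The function \(E\) is homogeneous of degree \(-3\), so \(\sum h_kH_k=3E\). This number is positive by A2.

If \(J\le C\), then \(|v(t)-v(s)|\le\sqrt{2CT}\) for all \(t,s\). Some \(h_k\) is at least \(T/\nu\), which bounds the mean velocity \(m_k\) on that interval. Hence \(|v|\le M\) on \([0,T]\), where \(M\) depends only on \(C\) and the data. Thus \(h_k\ge|a_k-a_{k-1}|/M>0\) for all \(k\). \(\square\)

Fix an extremal. After a dilation of \(\mathbb R^d\) we may assume that \(H=1/2\). We keep this normalization up to the end of the proof of Theorem 5.1. It gives, on every \(\Delta_k\),

\[
|u|^2-1=2(\dot u,v),\qquad \frac d{dt}(u,v)=\frac{3|u|^2-1}2. \tag{3}
\]

**Lemma 2.2.** *At every point of \([0,T]\) where \(v\ne0\) one has \(|(u,v)|<|v|\).*

**Proof.** On the set \(v\neq0\), the function \(y=(u,v)/|v|=\frac d{dt}|v|\) is continuous and piecewise smooth. By (3),

\[
|v|\,\dot y=\frac{3|u|^2-1}2-y^2\ \ge\ \frac{y+1}2\,(y-1).
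\]

Suppose that \(y(s)\ge1\). By this differential inequality, \(y\ge1\) to the right of \(s\) as long as \(v\ne0\). But \(|v|\) increases there, so \(y\ge1\) on the whole of \([s,T]\). Therefore \(u(T)\ne0\) and \(v(T)\ne0\), which is impossible if the final velocity is free or zero.

In the periodic case, extend \(u\) and \(v\) periodically. They remain continuous and satisfy (3). The same argument shows that \(|v|\) increases on \([s,\infty)\), again a contradiction.

The inequality \(y(s)\le-1\) is excluded by reversing time. \(\square\)

## 3. The quadratic form in problem \(W\)

Let us write out the objects of [1, Section 5] for our extremal, the integral cost being treated as an additional state variable. A critical variation \(\bar w=(z,\bar x,\bar v,\bar u)\) includes numbers \(z_1,\dots,z_\nu\), the relative variations of the durations. It satisfies

\[
\dot{\bar x}=\bar v+z_kv,\qquad \dot{\bar v}=\bar u+z_ku\quad\text{on }\Delta_k,\qquad \bar x(t_0)=\dots=\bar x(t_\nu)=0,
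\]

where \(\bar x,\bar v\) are continuous and \(\bar v\) obeys the end conditions. Denote the space of all such \(\bar w\) by \(\mathcal K\). We omit the further condition \(\sum h_kz_k=0\), which will not be needed.

On \(\mathcal K\) we have \(\int_{\Delta_k}\bar v\,dt=-z_k\int_{\Delta_k}v\,dt\). By (3), the quadratic form is therefore

\[
\Omega(\bar w)=\int_0^T|\bar u|^2dt+2\sum_kz_k\int_{\Delta_k}(\dot u,\bar v)\,dt
=\int_0^T|\bar u|^2dt-\sum_kz_k^2\int_{\Delta_k}(|u|^2-1)\,dt. \tag{4}
\]

The quadratic order is \(\gamma(\bar w)=|z|^2+|\bar v(0)|^2+\int_0^T|\bar u|^2dt\).

If \(d=1\), Lemma 2.2 and (3) give \(|u|\le1\), and so \(\Omega\ge0\). If \(d\ge2\), the lemma controls only the tangential acceleration, and (4) can contain negative terms.

**a) Reduction to finite dimension.** Let \(w=(w_0,\dots,w_\nu)\) be a variation of \(p\) satisfying the end conditions. Put

\[
g_k^-=w_{k-1}+z_k(2m_k-p_{k-1}),\qquad g_k^+=w_k+z_k(2m_k-p_k),
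\]

\[
\Psi_k=\frac{|g_k^+-g_k^-|^2+3|g_k^++g_k^-|^2}{h_k}-z_k^2\int_{\Delta_k}(|u|^2-1)\,dt,\qquad \Psi(w,z)=\sum_{k=1}^\nu\Psi_k. \tag{5}
\]

**Lemma 3.1.** *The second derivative of \(F\) at \(s=0\) along the line \(p_k+sw_k\), \(h_k(1+sz_k)\) equals \(\Psi(w,z)\). Moreover, \(\Omega(\bar w)\ge\Psi(w,z)\) for \(\bar w\in\mathcal K\) and \(w_k=\bar v(t_k)\).*

**Proof.** For any smooth vector function \(X(s)\),

\[
\frac{d^2}{ds^2}\,\frac{|X(s)|^2}{1+sz_k}\Big|_{s=0}=2|X'-z_kX|^2+2(X,X'').
\]

In the first term of (2) we have \(X'-z_kX=g_k^+-g_k^-\) and \(X''=0\). In the second term,

\[
X'-z_kX=-\tfrac12(g_k^++g_k^-),\qquad X=-\tfrac1{12}h_k^2\dot u,\qquad X''=2z_k^2m_k .
\]

Since \(2h_k(\dot u,m_k)=\int_{\Delta_k}(|u|^2-1)\,dt\) by (3), the first assertion follows.

On \(\Delta_k\), the function \(\bar v+z_k(2m_k-v)\) has zero mean, end values \(g_k^\mp\) and derivative \(\bar u\). By the formula for the least cost used in (2), the integral \(\int_{\Delta_k}|\bar u|^2dt\) is at least the first term of \(\Psi_k\). \(\square\)

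**b) A form attached to the intermediate points.** Define

\[
P(v,u;w)=(|u|^2-1)\,\frac{(v,w)(u,w)-(u,v)|w|^2}{|u|^2|v|^2-(u,v)^2}\quad\text{if }|u|>1, \tag{6}
\]

and \(P(v,u;w)=0\) if \(|u|\le1\). This makes sense along the extremal. Indeed, if \(|u|>1\), then \(v\ne0\) by (3), and the denominator is positive by Lemma 2.2. The function \(P\) is quadratic in \(w\). In \(v\) it is odd and homogeneous of degree \(-1\).

Put \(P_k=P(v(t_k),u(t_k);w_k)\). At a free end \(u=0\), and at an end with zero velocity \(|u|=1\) by (3), so \(P\) vanishes at such ends. In the periodic case \(P_0=P_\nu\). In all cases, therefore,

\[
\Psi=\sum_{k=1}^\nu\big(\Psi_k+P_{k-1}-P_k\big). \tag{7}
\]

We will show that every term of this sum is nonnegative.

## 4. An inequality on one arc

**Definition 4.1.** A *unit arc* is a polynomial \(v:[0,1]\to\mathbb R^d\) of degree at most two, with \(u=\dot v\) and \(j=\dot u\), such that \(|u|^2-1=2(j,v)\) on \([0,1]\), and \(|(u,v)|<|v|\) wherever \(v\ne0\).

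By (3) and Lemma 2.2, each function \(s\mapsto v(t_{k-1}+h_ks)/h_k\) is a unit arc. The reversal \(-v(1-s)\) of a unit arc is again a unit arc. To treat the two ends symmetrically, set

\[
\begin{aligned}
&v_0=v(0),&&u_0=u(0),&&A_0=v_0+u_0+j/3,\\
&v_1=-v(1),&&u_1=u(1),&&A_1=v_1+u_1-j/3,
\end{aligned}
\]

and, for \(i=0,1\), \(w\in\mathbb R^d\), \(z\in\mathbb R\),

\[
\varepsilon_i=|u_i|^2-1,\qquad \Phi_i(w,z)=2|w-zA_i|^2+P(v_i,u_i;w).
\]

Reversal interchanges the indices \(0\) and \(1\). Finally, let

\[
\mu=\int_0^1(|u|^2-1)\,ds=\varepsilon_0+(u_0,j)+\frac{|j|^2}3=\frac{\varepsilon_0+\varepsilon_1}2-\frac{|j|^2}6. \tag{8}
\]

Our goal is the inequality \(\Phi_0+\Phi_1\ge\mu z^2\). The next lemma treats one end. Its parameter \(s\) will later be supplied by the other end.

**Lemma 4.2.** *Let \(\varepsilon_0>0\). Then the form \(\Phi_0(\cdot,0)\) is positive definite. Moreover, for every \(w\) there is a number \(\varphi^+\in[0,\frac14]\) such that, with \(\delta=\min\{\varphi^+,\frac16\}\),*

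\[
\Phi_0(w,1)>\Big(\frac12-s\Big)\varepsilon_0+\varphi^+\varepsilon_1-\Big(\frac1{12}+\frac2{11}(\delta-s)\Big)|j|^2\qquad\text{for all }s\in\big[0,\tfrac16\big]. \tag{9}
\]

**Proof.** Write \(\varepsilon=\varepsilon_0\). Inequality (9) is affine in \(s\), so it is enough to consider \(s=0\) and \(s=1/6\).

*Step 1. Coordinates.* We have \(V=|v_0|>0\). Put \(e=v_0/V\) and decompose

\[
u_0=ye+\rho n,\qquad j=\sigma e+K,\qquad w=\alpha e+\rho\beta,
\]

where the vectors \(n,K,\beta\) are orthogonal to \(e\), \(|n|=1\), and \(\rho>0\). By Definition 4.1,

\[
|y|<1,\qquad \rho^2=\varepsilon+1-y^2>\varepsilon,\qquad \varepsilon=2V\sigma .
\]

In particular \(\sigma>0\). Set

\[
q=2\sigma y+\tfrac23\sigma^2,\qquad \varphi=(\beta,n)-|\beta|^2\le\tfrac14,\qquad \varphi^+=\max\{\varphi,0\}.
\]

Then (8) becomes

\[
\mu=\varepsilon+\frac q2+\rho(K,n)+\frac{|K|^2}3. \tag{10}
\]

Formula (6) gives \(P(v_0,u_0;w)=2\sigma\big(\alpha(\beta,n)-y|\beta|^2\big)\). Also \(A_0=(V+y+\sigma/3)e+\rho n+K/3\), where \(2\sigma(V+y+\sigma/3)=\varepsilon+q\). Complete the square in \(\alpha\) and use \(\frac12\sigma^2(\beta,n)^2\le\frac23\sigma^2|\beta|^2\). This gives

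\[
\Phi_0(w,0)\ge2\Big(\alpha+\frac\sigma2(\beta,n)\Big)^2+(2\rho^2-q)|\beta|^2, \tag{11}
\]

\[
\Phi_0(w,1)\ge2\Big|\rho(n-\beta)+\frac K3\Big|^2+\varepsilon(\beta,n)+q\varphi. \tag{12}
\]

*Step 2. Consequences of the bound on the speed.* On a unit arc, \(|v|\) is Lipschitz with constant \(1\), and the second relation in (3) holds. Hence

\[
Vy+1+\tfrac32\mu=(u(1),v(1))\le|v(1)|\le V+1,
\]

that is,

\[
\mu\le\frac23V(1-y)=\frac{\varepsilon(1-y)}{3\sigma}. \tag{13}
\]

We claim that \(\sigma\le\frac32(1-y)\). Otherwise (13) gives \(\mu<\varepsilon/4\), and by (8)

\[
\big|j+\tfrac32u_0\big|^2=\tfrac94+3\mu-\tfrac34\varepsilon<\tfrac94 .
\]

Projecting on \(e\), we get \(\sigma+\frac32y<\frac32\), a contradiction.

It follows that \(q\le\sigma(1+y)\). Since \(1-y^2=\rho^2-\varepsilon\), this and (13) yield

\[
q\le\tfrac32(\rho^2-\varepsilon),\qquad\text{and}\qquad q\mu\le\tfrac13\varepsilon(\rho^2-\varepsilon)\quad\text{if }q>0. \tag{14}
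\]

In particular \(q<2\rho^2\), so \(\Phi_0(\cdot,0)\) is positive definite by (11).

*Step 3. The case \(\varphi\le0\).* We show that in this case

\[
\Phi_0(w,1)\ge\tfrac78\varepsilon-\tfrac13\sqrt\varepsilon\,|j|. \tag{15}
\]

This implies (9) with \(\varphi^+=\delta=0\). Indeed, for \(s=0\) and \(s=1/6\), the right side of (15) exceeds that of (9) by

\[
\tfrac38\varepsilon-\tfrac13\sqrt\varepsilon|j|+\tfrac1{12}|j|^2
\qquad\text{and}\qquad
\tfrac{13}{24}\varepsilon-\tfrac13\sqrt\varepsilon|j|+\tfrac7{132}|j|^2,
\]

respectively. Both expressions are positive, because \(\frac19<\frac18\) and \(\frac19<\frac{91}{792}\).

Put \(\hat\varepsilon=\varepsilon/\rho^2\in(0,1)\), \(\hat q=q/\rho^2\), \(Z=-K/(3\rho)\), \(\omega=n-\beta\). The right side of (12), divided by \(\rho^2\), equals

\[
R=2|\omega-Z|^2+\hat\varepsilon\big(1-(\omega,n)\big)+\hat q\big((\omega,n)-|\omega|^2\big).
\]

Since \(|K|\le|j|\), it suffices to prove that \(R\ge\frac78\hat\varepsilon-\sqrt{\hat\varepsilon}\,|Z|\).

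If \(q\le0\), the last term of \(R\), which is \(\hat q\varphi\), is nonnegative. Dropping it and minimizing over \(\omega\), we obtain \(R\ge\hat\varepsilon-\hat\varepsilon(Z,n)-\hat\varepsilon^2/8\), which is enough.

Let \(q>0\), and put \(\chi=(Z,n)-|Z|^2\). By (10), inequalities (14) take the form

\[
\hat q\le\tfrac32(1-\hat\varepsilon),\qquad 
\hat q\,(\hat q+2\hat\varepsilon-6\chi)\le\tfrac23\hat\varepsilon(1-\hat\varepsilon). \tag{16}
\]

Minimizing \(R\) over all \(\omega\), we get

\[
4(2-\hat q)(R-\hat\varepsilon)\ge8\hat q\chi-(\hat q-\hat\varepsilon)^2-8\hat\varepsilon(Z,n).
\]

By the second inequality in (16),

\[
8\hat q\chi-(\hat q-\hat\varepsilon)^2\ge\tfrac13\hat q^2+\tfrac{14}3\hat q\hat\varepsilon-\hat\varepsilon^2-\tfrac89\hat\varepsilon(1-\hat\varepsilon)\ge\tfrac{14}3\hat q\hat\varepsilon-\hat\varepsilon .
\]

Consequently,

\[
4(2-\hat q)\Big(R-\tfrac78\hat\varepsilon+\sqrt{\hat\varepsilon}\,|Z|\Big)\ge\tfrac{25}6\hat q\hat\varepsilon+4\sqrt{\hat\varepsilon}\,|Z|\,\big(2-\hat q-2\sqrt{\hat\varepsilon}\big). \tag{17}
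\]

If \(\hat q\le1-\hat\varepsilon\), the last bracket is at least \((1-\sqrt{\hat\varepsilon})^2\), so the right side is positive. If \(\hat q>1-\hat\varepsilon\), the second inequality in (16) gives \(\chi>0\), whence \(|Z|<1\). The first one then gives

\[
2-\hat q-2\sqrt{\hat\varepsilon}\ \ge\ \tfrac12(1-\sqrt{\hat\varepsilon})(1-3\sqrt{\hat\varepsilon})\ \ge\ -\sqrt{\hat\varepsilon}\,(1-\sqrt{\hat\varepsilon})\ \ge\ -\sqrt{\hat\varepsilon}\,\hat q .
\]

So the right side of (17) is at least \((\frac{25}6-4)\hat q\hat\varepsilon>0\). This proves (15).

*Step 4. The case \(\varphi>0\).* Put

\[
\tau=\tfrac2{11}(\delta-s),\qquad \lambda=\tfrac1{12}-\tfrac13\varphi+\tau,\qquad \kappa=\lambda+\tfrac29-\tfrac23\varphi .
\]

If \(\varphi\ge\frac16\), then \(\tau\ge0\), so \(\lambda\ge0\). If \(\varphi\le\frac16\), then \(\tau\ge-\frac13(\frac16-\varphi)\), so \(\lambda\ge\frac1{36}\). Thus \(\lambda\ge0\) and \(\kappa>0\) in both cases.

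Let \(Y=|\beta|^2=(\beta,n)-\varphi\) and \(G=|n-\beta|^2=1-2\varphi-Y\). From (8) and (10),

\[
q=\varepsilon_1-\varepsilon-\tfrac13|j|^2-2\rho(K,n)-\tfrac23|K|^2 .
\]

Substitute this into (12). The difference \(D\) between the left and right sides of (9) then satisfies

\[
D\ge2\rho^2G+2\rho(K,B)+(\kappa-\lambda)|K|^2+\lambda|j|^2+\varepsilon\big(Y+s-\tfrac12\big),
\]

where \(B=\frac23(n-\beta)-\varphi n\). Since \((n-\beta,n)=G+\varphi\), we have

\[
|B|^2=2G(\kappa-\lambda)-\tfrac13\varphi^2 .
\]

Use \(|j|\ge|K|\), minimize over \(K\), and then use \(\rho^2>\varepsilon\). The result is

\[
D\ge\frac{\rho^2}\kappa\Big(2G\lambda+\frac{\varphi^2}3\Big)+\varepsilon\Big(Y+s-\frac12\Big)\ge\frac\varepsilon\kappa\,S,
\]

where

\[
S=2\lambda(1-2\varphi-Y)+\tfrac13\varphi^2+\kappa\big(Y+s-\tfrac12\big).
\]

The coefficient of \(Y\) in \(S\) is \(\frac5{36}-\frac13\varphi-\tau\ge\frac1{18}-\frac1{33}>0\). The inequality \(|\beta-n/6|^2\ge0\) gives \(Y\ge\frac12\varphi-\frac1{24}\). Hence

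\[
S\ge\frac7{864}-\frac5{12}\varphi+\frac32\varphi^2+s\Big(\frac{11}{36}-\varphi\Big)+\tau\Big(\frac{37}{24}-\frac92\varphi+s\Big). \tag{18}
\]

Four cases remain:

| \(\varphi\) | \(s\) | \(\tau\) | right side of (18) |
|---|---|---|---|
| \(\le\frac16\) | \(0\) | \(\frac2{11}\varphi\) | \(\frac{15}{22}(\varphi-\frac1{10})^2+\frac{61}{47520}\) |
| \(\le\frac16\) | \(\frac16\) | \(\frac2{11}(\varphi-\frac16)\) | \(\frac{15}{22}(\varphi-\frac1{10})^2+\frac7{15840}\) |
| \(\ge\frac16\) | \(0\) | \(\frac1{33}\) | \(\frac32(\varphi-\frac{73}{396})^2+\frac{67}{17424}\) |
| \(\ge\frac16\) | \(\frac16\) | \(0\) | \(\frac32(\varphi-\frac7{36})^2+\frac1{432}\) |

In each of them \(S>0\), and therefore \(D>0\). \(\square\)

**Lemma 4.3.** *On any unit arc, for all \(w,w'\in\mathbb R^d\) and \(z\in\mathbb R\),*

\[
\Phi_0(w,z)+\Phi_1(w',z)\ge\mu z^2 .
\]

*Equality is possible only in the following two cases:*

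(i) \(z=0\) *and* \(w=w'=0\);

(ii) \(w\ne0\), \(w'\ne0\), \(u\) *is a constant unit vector, and \(v\) does not vanish on \([0,1]\).*

**Proof.** By reversal, Lemma 4.2 applies to either end with \(\varepsilon_i>0\). At an end with \(\varepsilon_i\le0\) we have \(\Phi_i(w,z)=2|w-zA_i|^2\). So both forms are positive definite for \(z=0\), which gives (i). By homogeneity, it remains to consider \(z=1\).

Let \(\varepsilon_0,\varepsilon_1>0\), and let \(\varphi_i^+,\delta_i\) be the numbers given by Lemma 4.2 for the two ends. Apply (9) with \(s=\delta_1\) at the first end and with \(s=\delta_0\) at the second. Adding the two inequalities and using (8), we get

\[
\Phi_0+\Phi_1>\mu+(\varphi_0^+-\delta_0)\varepsilon_1+(\varphi_1^+-\delta_1)\varepsilon_0\ge\mu .
\]

Let \(\varepsilon_0>0\ge\varepsilon_1\). Then \(\Phi_1\ge0\), and (9) with \(s=0\) gives

\[
\Phi_0>\tfrac12\varepsilon_0+\tfrac14\varepsilon_1-\big(\tfrac1{12}+\tfrac1{33}\big)|j|^2\ge\mu .
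\]

The case \(\varepsilon_1>0\ge\varepsilon_0\) is symmetric.

Let \(\varepsilon_0,\varepsilon_1\le0\). Then \(\Phi_0+\Phi_1\ge0\ge\mu\). Equality requires \(j=0\), \(|u|=1\), \(w=A_0=v(1)\) and \(w'=A_1=-v(0)\). If \(v\) vanished at some point of such an arc, then \(|(u,v)|=|v|\ne0\) at all other points, contrary to Definition 4.1. This gives (ii). \(\square\)

## 5. Uniqueness of the extremal

**Theorem 5.1 (Quadratic condition for problem \(W\)).** *Under A1 and A2, for every extremal there is \(c>0\) such that \(\Omega\ge c\gamma\) on \(\mathcal K\). The Hessian of \(E\) at the corresponding point \(h\) is positive definite on \(\mathbb R^\nu\).*

**Proof.** For the unit arc obtained from \(\Delta_k\) we have

\[
A_0=\frac{2m_k-p_{k-1}}{h_k},\qquad A_1=-\frac{2m_k-p_k}{h_k}.
\]

Note also that \(|g^+-g^-|^2+3|g^++g^-|^2\ge2|g^-|^2+2|g^+|^2\). By (5) and the homogeneity and parity of \(P\),

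\[
\Psi_k+P_{k-1}-P_k\ \ge\ h_k\Big[\Phi_0\Big(-\frac{w_{k-1}}{h_k},z_k\Big)+\Phi_1\Big(\frac{w_k}{h_k},z_k\Big)-\mu z_k^2\Big],
\]

where \(\Phi_0,\Phi_1,\mu\) refer to this arc. Thus \(\Psi\ge0\) by (7) and Lemma 4.3.

Suppose that \(\Psi(w,z)=0\). Then every arc is in case (i) or case (ii) of Lemma 4.3. Neighboring arcs share a vector \(w_k\), so all the arcs are in the same case.

In case (ii), the continuous control \(u\) is a constant unit vector on \([0,T]\), and \(v\) has no zeros. This contradicts each of the conditions \(u(T)=0\), \(v(T)=0\), \(v(0)=v(T)\), one of which must hold. Hence \(w=0\) and \(z=0\), and \(\Psi\) is positive definite.

By Lemma 3.1, the Hessian of \(F\) in \((p,h)\) is positive definite. So is its Schur complement, the Hessian of \(E\).

Finally, Lemma 3.1 gives \(\Omega\ge c_1(|z|^2+|\bar v(0)|^2)\) with \(c_1>0\), while (4) gives \(\Omega\ge\int|\bar u|^2dt-C|z|^2\). A suitable convex combination of these two estimates yields \(\Omega\ge c\gamma\). \(\square\)

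**Theorem 5.2 (Uniqueness and global optimality).** *Let \(d\ge1\) and \(\nu\ge2\). Let each end velocity be free or zero, or let \(v(0)=v(T)\). Suppose that A1 and A2 hold. Then:*

a) *Problem \(W\) has exactly one extremal, and this extremal is its unique global solution.*

b) *The function \(E|_\Sigma\) has exactly one critical point \(h^0\), which is a nondegenerate minimum.*

c) *Every trajectory of the negative gradient flow of \(E|_\Sigma\) converges to \(h^0\). So does every sequence in \(\Sigma\) along which \(E\) is bounded and the gradient of \(E|_\Sigma\) tends to zero.*

d) *The optimal moments are real analytic functions of \((a_0,\dots,a_\nu)\) on the open set of data satisfying A1 and A2.*

**Proof.** By Lemma 2.1, the minimum of \(E\) on \(\Sigma\) is attained, and every forward trajectory of the negative gradient flow stays in a compact set. By Theorem 5.1, all critical points are nondegenerate local minima. In particular they are isolated, so every trajectory converges to one of them.

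The domains of attraction of these minima are open and disjoint, and they cover the connected set \(\Sigma\). Hence there is only one critical point. Together with Lemma 2.1, this proves a), b) and the first part of c).

A sequence as in c) lies in a compact set, and all its limit points are critical, so it converges to \(h^0\). Assertion d) follows from b) and the implicit function theorem. \(\square\)

**Corollary 5.3 (Free final time).** *Under the same assumptions, let \(T\) be free and let the cost be \(J+bT\), where \(b>0\). Then the reduced cost \(E(h)+b\sum h_k\) has exactly one critical point in the positive orthant, and this point is its global minimum.*

**Proof.** Write \(h=T\hat h\) with \(\sum\hat h_k=1\). The reduced cost becomes \(T^{-3}E(\hat h)+bT\). Theorem 5.2 determines \(\hat h\), and then \(T^4=3E(\hat h)/b\). \(\square\)

The corollary covers motion in a uniform field, \(\dot v=u+g\) with \(g\neq 0\), from rest to rest or with periodic velocity. Indeed, there \(\int|u|^2dt=\int|\dot v|^2dt+|g|^2T\).

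**Remark 1.** The optimization of the nodes of an interpolating curve was proposed by Töpfer [10]. Marin [3] proved existence and uniqueness in the cubic case for \(d=1\). Scherer and Smith [9] studied existence for curves, and first order conditions with free nodes can be found, for example, in [2].

The closest earlier result known to us is that of Scherer [8]. He proved uniqueness of the minimizer for cubic curves with free ends under restrictions on the data. Theorem 5.2 needs no restrictions beyond A1 and A2, and it also excludes all other local minima and stationary points.

**Remark 2.** In trajectory planning, the choice of \(h\) is called time allocation. It is commonly made by local descent, for derivatives of various orders [4, 7]. Theorem 5.2 and Corollary 5.3 show that, for the acceleration and our end conditions, descent to a stationary point always gives the global solution.

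**Remark 3.** The form (4) is taken from [1]. Identity (7) is a discrete version of Legendre's device of adding a total derivative to the second variation. The passage from Theorem 5.1 to Theorem 5.2 is a standard argument of critical point theory. The new ingredients are Lemma 2.2, the form (6) and the inequality of Section 4.

**Remark 4.** One cannot allow arbitrary prescribed end velocities. On \([-1,1]\), take \(d=1\), the points \(-\frac34,\,0,\,\frac34\), and \(v(\pm1)=\frac{11}4\). The cubic \(x=t^3-t/4\) is optimal even without the intermediate constraint. It vanishes three times, so there are three optimal values of \(t_1\).

## 6. Example: derivatives of higher order

Denote by \(W_r\) the problem obtained from \(W\) by taking the control system \(x^{(r)}=u\), with all derivatives of \(x\) free at both ends. The cases \(r=3\) and \(r=4\) are the problems of minimum jerk and minimum snap. For scalar data, uniqueness in \(W_r\) is a separate question, raised by Pinkus [5, 6], which we do not address. For curves, Theorem 5.2 does not extend to any \(r\ge3\).

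**Theorem 6.1.** *For every \(r\ge3\) there is a finite sequence of points in \(\mathbb R^2\), satisfying A1, for which the minimum in problem \(W_r\) is positive and is attained by at least two processes with different intermediate moments.*

The points will fill the two sides of a very sharp angle. We show that a process passing the vertex symmetrically cannot be optimal.

**Proof.** Take the time interval \([-1,1]\), and let \(\|\cdot\|\) be the \(L_2\) norm. Put \(m=\lfloor(r-3)/2\rfloor\). Then an even polynomial of degree less than \(r\) has degree at most \(2m+2\).

For an integer \(N\ge r\), set \(b_i=i/N\) for \(0\le i\le N\). For \(1\le l\le m\), set \(b_{N+l}=\frac12\) if \(l\) is odd and \(b_{N+l}=1\) if \(l\) is even. Numbering the points from \(-N-m\) to \(N+m\), define

\[
a_{\pm i}=\big(b_i,\ \pm b_i/N\big),\qquad i=0,\dots,N+m .
\]

Write \(x=(\xi,\eta/N)\), so that \(2J=\|\xi^{(r)}\|^2+N^{-2}\|\eta^{(r)}\|^2\). Below, \(C\) denotes constants depending only on \(r\).

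*a) Existence.* For an admissible process, each of the functions \(\eta-\xi\) and \(\eta+\xi\) has at least \(r\) distinct zeros. By Rolle's theorem,

\[
\|\xi\|_{H^r}+\|\eta\|_{H^r}\le C\big(\|\xi^{(r)}\|+\|\eta^{(r)}\|\big). \tag{19}
\]

Hence, for fixed \(N\), a minimizing sequence is bounded in the Sobolev space \(H^r\). Its velocities are bounded, so its moments stay separated. By weak compactness and lower semicontinuity the minimum is attained, and by (19) it is positive. For given moments, the best trajectory is unique.

*b) An upper bound.* Let \(R_0\) be the Chebyshev polynomial of degree \(2m+2\), multiplied by \(\pm2\) so that \(R_0(0)=-2\). On \([0,1]\) it has \(m+1\) monotone branches, each running between \(-2\) and \(2\). The first branch takes the values \(b_0,\dots,b_N\) in order, and the branch with number \(l+1\) takes the value \(b_{N+l}\).

Let \(c\) be the point where the last branch equals \(b_{N+m}\); it does not depend on \(N\). Put \(\xi(t)=R_0(ct)\). The values just listed determine moments \(0<t_0<t_1<\dots<t_{N+m}=1\), and \(t_0\) does not depend on \(N\). Put \(t_{-i}=-t_i\) for \(i\ge1\).

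Fix a smooth function \(f\) equal to \(\operatorname{sign}t\) for \(|t|\ge t_0\), and put \(\eta=f\xi\). This process is admissible, and its cost is at most \(CN^{-2}\). So every optimal process satisfies

\[
\|\xi^{(r)}\|\le C/N,\qquad \|\eta^{(r)}\|\le C. \tag{20}
\]

*c) Loss of symmetry.* The problem is invariant under the map

\[
\big(\xi(t),\ \eta(t),\ t_i\big)\mapsto\big(\xi(-t),\ -\eta(-t),\ -t_{-i}\big).
\]

Suppose that the optimal moments are unique for infinitely many \(N\). For these \(N\) the optimal process is unique, so \(\xi\) is even, \(\eta\) is odd, and \(t_0=0\).

By (19) and (20), along a subsequence we have \(\xi\to Q\) and \(\eta\to\zeta\) in \(C^{r-1}\). Here \(\zeta\) is odd, and \(Q\) is an even polynomial of degree at most \(2m+2\) with \(Q(0)=0\). By a diagonal choice, we may also assume that \(t_{N+l}\to\theta_l\) for \(0\le l\le m\), and \(t_{\lfloor N/k\rfloor}\to s_k\) for every integer \(k\ge2\). Then

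\[
Q(s_k)=\zeta(s_k)=1/k,\qquad 0<\dots<s_3<s_2<\theta_0<\dots<\theta_m=1 .
\]

The values of \(Q\) at the \(m+2\) points \(s_2,\theta_0,\dots,\theta_m\) alternate between \(\frac12\) and \(1\). So \(Q'\) has at least \(m\) zeros in \((s_2,1)\). Since \(Q'\) is a nonzero odd polynomial of degree at most \(2m+1\), it has no other positive zeros. Thus \(Q\) is strictly monotone on \([0,s_2]\), and therefore \(s_k\to0\).

The zeros of \(\zeta-Q\) now accumulate at \(0\). Hence this function and its derivatives up to order \(r-1\) vanish at \(0\). As \(\zeta\) is odd and \(Q\) is even, the same is true of \(Q\) itself. So \(Q\equiv0\), which contradicts \(Q(s_2)=\frac12\).

Therefore, for all sufficiently large \(N\), the optimal moments are not unique. \(\square\)
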